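# Which Posteriors Are Programs? Complete Lebesgue Disintegration of Smooth Programs, and Its Failure for Computable Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic disintegration turns a probabilistic program into a weighted program for its posterior, even when the observation has probability zero. Existing disintegrators accept restricted programs and can fail. We show how far the method extends in Turing-complete languages.

First, consider programs with unrestricted recursion, strict comparisons, computably smooth primitives, and a local equation solver. A single linear-time transformation disintegrates every such program into the same language, provided the observation is absolutely continuous with respect to Lebesgue or counting measure.

Second, computable primitives are not enough. We construct a three-line model from two computable C¹ diffeomorphisms. At almost every observation, its posterior is the target of no computable importance sampler, even with signed integrable weights, and of no computable irreducible Markov chain.

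Third, for computable models with finitely many latent outcomes, we characterize the posteriors expressible with nonnegative weights, with and without nested normalization.

**Keywords** probabilistic programs, disintegration, computability, Monte Carlo methods

## 1. Introduction

A probabilistic language is easiest to use when the answer to an inference problem is another program. The answer can then be run, placed in a larger model, or conditioned again.

Shan and Ramsey (2017) showed how to obtain such answers for continuous observations. Their disintegrator inverts the observed expression one operation at a time and emits an unnormalized posterior. Its language has no recursion, its output can be exponentially large, and it fails on observations as simple as x + x. At the other extreme, Ackerman, Freer, and Roy (2011) showed that a computable distribution can have a noncomputable posterior. Shan and Ramsey ask which disintegrations can be expressed in languages of other strengths.

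The noncomputability theorem leaves much room, because it concerns normalized answers of guaranteed accuracy. A weighted program can have noncomputable total mass, and importance sampling and Markov chain Monte Carlo promise no rate of convergence. One might therefore hope that every computable model has a weighted posterior. One might equally fear that recursion alone rules out a complete disintegrator. We show that both guesses are wrong.

- **Smooth programs are closed under Lebesgue disintegration** (Theorem 1). For a Turing-complete language with computably smooth primitives and a local equation solver, our disintegrator is correct whenever a disintegration against Lebesgue or counting measure exists. Its output belongs to the same language and runs on a Turing machine.

- **Computable programs are not closed under disintegration, whatever the base measure** (Theorem 2). There is a computable model with one latent bit and a continuous posterior probability between 1/4 and 3/4. At almost every observation, it defeats every computable sampler with integrable weights and every computable irreducible Markov chain.

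- **For computable models with finitely many outcomes, there are exactly two obstacles** (Theorem 3). A sampler with nonnegative weights exists just when the posterior has semidecidable support and computable approximations of finite variation. One level of nested normalization removes the second obstacle. No depth of nesting removes the first.

## 2. The Ideas Behind the Results

### 2.1 Solving Locally

Consider the model

    do {u ← uniform 0 1; return (u⁵ + u, u)}

whose first component is observed to be t. Cut the unit interval into the *cells* (0, 1/2), (1/2, 3/4), and (3/4, 1). On each cell the derivative 5u⁴ + 1 varies by a factor less than 3, so a simple Newton iteration is a contraction there.

To sample the posterior, run the model and note which cell contains u. Look in that cell for a solution u′ of the observed equation, and fail if there is none. Otherwise return u′ with weight 1/(ℓ·(5u′⁴ + 1)), where ℓ is the length of the cell. The factor 1/ℓ cancels the probability of choosing the cell. What remains is the Jacobian of a change of variables.

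The cells need not be known in advance. Starting from u, we take the largest dyadic interval around it that passes a fixed test, and every other point of that interval finds the same one. Since a terminating run of any program performs one straight-line calculation, the method also works under recursion. It never lists the other control paths or the other solutions.

### 2.2 Why Weights Are Not Enough

Suppose we calculate the measure denoted by a weighted sampler by enumerating its runs. The mass found for each outcome only increases. If the total is finite and nonzero, our successive estimates of a posterior probability travel a finite total distance.

Bayesian updating behaves differently. As more digits of the observation arrive, the posterior probability moves like a random walk. A walk of J steps of size η travels a distance of about Jη, but its variance is only about Jη². It can travel very far while staying in a tiny interval.

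Our counterexample waits until a candidate sampler has caught up with the posterior. It then perturbs the posterior at a scale too fine to disturb any probability computed so far. After enough repetitions, the sampler has no distance left to travel.

## 3. Foundations

### 3.1 Disintegration

A *value* is an integer tag together with a finite vector of reals. Its *shape* is the tag and the length of the vector. The base measure Λ on values is Lebesgue measure on each shape, with mass 1 on each shape of length zero. It thus covers integers, tuples, tagged unions, and arrays of varying length.

A measure ξ on pairs (t, x) is *disintegrated* by a kernel κ, written ξ = Λ ⊗ κ, if

  ξ(f) = ∫ κ_t(f(t, ·)) dΛ(t)  (1)

for all measurable f ≥ 0. Here we write a measure as its integrator. Equation (1) requires the observation t to be *absolutely continuous*: ξ must give zero mass to {t ∈ N} whenever Λ(N) = 0.

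When ξ is a probability measure, normalizing κ_t gives the posterior. Using another σ-finite base measure only rescales κ_t by a function of t. Our negative results allow any such rescaling.

We also use Sard's theorem (1942). If T is a C^∞ map from an open subset of ℝⁿ to ℝᵏ, then the points where its derivative has rank less than k have an image of Lebesgue measure zero.

### 3.2 Computing with Reals

Machines access reals through rational approximations (Weihrauch 2000). A set is *effectively open* if membership in it is semidecidable. A partial function is *computably smooth* if its domain is effectively open, it is C^∞ there, and its partial derivatives of all orders are uniformly computable.

We use two standard facts about a closed rational box B. If U is effectively open, then {z} × B ⊆ U is semidecidable in z. And the maximum and integral over B of a computable function are computable. Both facts hold uniformly in the data.

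Vectors carry the maximum norm, and matrices carry the induced norm.

## 4. Syntax and Semantics of Smooth Programs

**Expressions** Fix a computable list of computably smooth *primitives* that includes addition, multiplication, and reciprocal. Each primitive comes with expressions for its first partial derivatives, valid throughout its domain. The list might also contain exp, log, sin, cos, and computable constants. Expressions are

  e ::= variable | rational | primitive(e, …, e) | root_{B,A}(s. F)_i.

In the last form, s is a tuple of k bound variables, F is a tuple of k expressions, B ⊆ ℝᵏ is a bounded open rational box, and A is a rational k × k matrix. At a value z of the free variables, this form is defined when

1. F(z, s) is defined and ‖Id − A·∂_sF(z, s)‖ < 1/2 for all s in the closure of B, and
2. F(z, s) = 0 for some s ∈ B.

Its value is the ith coordinate of that solution.

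**Lemma 1.** *Every expression denotes a computably smooth function, uniformly in the expression. Expressions for its first partial derivatives, valid throughout its domain, can be computed.*

*Proof.* We use structural induction. The chain rule handles every case but root.

Condition 1 is semidecidable by Section 3.2. When it holds, A and ∂_sF are invertible, and the map s ↦ s − A·F(z, s) is 1/2-Lipschitz on the closed box. So there is at most one solution.

Given condition 1, condition 2 holds exactly when B contains a closed ball, with rational center s₀ and rational radius ρ, such that ‖A·F(z, s₀)‖ < ρ/2. Indeed, a solution has such a ball near it, and such a ball is mapped into itself. Hence the domain is effectively open, and iterating from s₀ computes the solution at a known rate.

The implicit function theorem gives smoothness and the derivative −(∂_sF)⁻¹·∂_zF, evaluated at the solution. By Cramer's rule this derivative is an expression. Differentiating it repeatedly computes the higher derivatives from those of F. ∎

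**Programs** A *smooth program* is a Turing machine with an unbounded array of real registers. It takes a tuple of values as input, keeps a weight that starts at 1, and has five extra instructions:

| Instruction | Effect |
|---|---|
| `x ← uniform 0 1` | Make an independent draw. |
| `let x = e` | Evaluate an expression in the registers. The machine may have built e itself. |
| `if x < 0` | Branch on the sign of a nonzero register. |
| `factor x` | Check that x > 0 and multiply the weight by x. |
| `return` | Stop with a tuple of values. |

A run *fails* if it never returns, leaves the domain of an expression, branches on zero, or fails the check in `factor`. The denotation of m at input y is the measure

  ⟦m⟧_y(f) = E[weight · f(result)],

where failed runs contribute zero. By Lemma 1, a Turing machine with fair coins can execute any smooth program in exact real arithmetic.

Recursion, first-class functions, and data structures only move reals around, so they compile to this machine in the usual way. We define `mplus` by a fair choice followed by `factor 2`. We define `lebesgue` by drawing u, returning 1/(1−u) − 1/u, and weighting by the derivative.

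Failing on ties is the usual convention of exact real arithmetic. It costs nothing for closed core Hakaru programs with rational literals and first-order results. Such a program compares rational functions of its draws, and two such functions either coincide, which can be detected symbolically, or tie on a null set.

**Paths** Fix the shape of the input, and let y denote its real part. A *path* γ is a finite sequence of branch outcomes that leads to `return`. Executing γ symbolically yields a number n of draws, expressions w and g in (y, u) for the weight and the result, and a set U. This set contains those (y, u) at which every evaluated expression is defined and every sign condition holds. By Lemma 1, U is effectively open. We have

  ⟦m⟧_y(f) = Σ_γ ∫_{(0,1)ⁿ} 1_U(y, u) · w(y, u) · f(g(y, u)) du.  (2)

## 5. Disintegrating Smooth Programs

Let m return pairs. On a path, write g = (T, X), where the observation T has a fixed shape of length k. Call (y, u) ∈ U *regular* if ∂_uT(y, u) has rank k.

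### 5.1 Certificates

A *certificate* for a closed rational box B ⊆ U consists of a set I of k draws and a rational matrix A such that

  ‖Id − A·∂_I T‖ < 1/2 throughout B.  (3)

Here ∂_I T is the derivative with respect to the draws in I. When k = 0, condition (3) is vacuous and the determinant of ∂_I T is 1. Every point of a certified box is regular.

A *box test* is a terminating algorithm that takes a path, a level i, and a box, and returns either a certificate or "no". It must accept small boxes in the following sense. For each regular point z and all sufficiently large i, it certifies every box that contains z and has sides at most 2^{1−i}.

**Lemma 2.** *A box test exists.*

*Proof.* By Lemma 1 and Section 3.2, the certified boxes of a path can be enumerated along with their certificates. At level i, run this enumeration for i steps and look for a listed box containing the given one.

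At a regular point z, some ∂_I T(z) is invertible. A rational matrix close to its inverse satisfies (3) on a box with z in its interior. That box is eventually listed, and it contains all sufficiently small boxes around z. ∎

Correctness does not depend on which box test is used. An implementation would first try interval arithmetic.

### 5.2 Definition of the Disintegrator

The program dis m takes an input y and an observed value t.

1. **Run.** Run m on y, checking each `factor` but leaving the weight unchanged. Record the path, its expressions, and the draws u. Fail if T and t have different shapes.

2. **Find the cell.** Draw θ uniformly from (0, 1). For i = 0, 1, 2, …, let Y_i be the closed box of radius 2^{−i} centered at 2^{−i}·⌊2^i·y + θ⌋, taken coordinatewise. Let Q be the open dyadic cube of side ℓ = 2^{−i} that contains u. Stop at the first i for which the test certifies Y_i × Q̄, say by (I, A).

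3. **Solve.** Split u as (s, v), where s holds the draws in I, and split Q as Q_I × Q′. Let s′ = root_{Q_I,A}(s. T(y, s, v) − t) and u′ = (s′, v). The run fails if there is no solution.

4. **Weight.** Return X(y, u′) with weight

  w(y, u′) / (ℓᵏ · |det ∂_I T(y, u′)|).  (4)

The box Y_i always contains y. The draw θ ensures that, for every y, computing the floors almost surely involves no tie.

By Lemma 1, these steps form a smooth program. That program is a fixed interpreter applied to the text of m, so it is produced in linear time and duplicates no code.

### 5.3 Correctness

**Theorem 1 (Completeness).** *Let m be a smooth program that returns pairs. For every input y there is a Λ-null Borel set N such that Λ ⊗ ⟦dis m⟧_y is the restriction of ⟦m⟧_y to {t ∉ N}. In particular,*

  ⟦m⟧_y = Λ ⊗ ⟦dis m⟧_y

*whenever the observation is absolutely continuous, and hence whenever any kernel satisfies (1).*

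*Proof.* Fix y, a path, and a θ that causes no tie. Say that a dyadic cube Q ⊆ (0,1)ⁿ of level i *passes* if the test certifies Y_i × Q̄. A *cell* is a passing cube with no passing ancestor.

Dyadic cubes are nested or disjoint, so the cells are disjoint. They contain only regular points. Because the test accepts small boxes, they cover every regular u ∈ (0,1)ⁿ that has no dyadic coordinate. So up to a null set, step 2 stops exactly when u is regular, and it finds the cell containing u. The certificate it finds depends only on that cell.

Fix a cell Q and v ∈ Q′. By (3), as in Lemma 1, the map s ↦ T(y, s, v) is injective on Q_I and has invertible derivative. It is therefore a diffeomorphism onto an open set W. Step 3 succeeds exactly when t ∈ W, and its result does not depend on the original s. Integrating over that original s gives ℓᵏ, which cancels the same factor in (4).

It remains to integrate over t. For measurable f ≥ 0, the change of variables t = T(y, s′, v) gives

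  ∫_W w(y, u′) · f(t, X(y, u′)) / |det ∂_I T(y, u′)| dt = ∫_{Q_I} (w · f(T, X))(y, s′, v) ds′.

Now integrate over v, sum over cells and paths, and average over θ. All integrands are nonnegative, and all integrals are against Lebesgue or counting measure, so Tonelli's theorem justifies every exchange. We obtain

  (Λ ⊗ ⟦dis m⟧_y)(f) = Σ_γ ∫_{u ∈ (0,1)ⁿ regular} (w · f(T, X))(y, u) du.  (5)

Let N be the set of observations T(y, u) at irregular points, over all paths. It is a countable union of compact sets, and it is Λ-null by Sard's theorem. The left side of (5) gives no mass to {t ∈ N}, so neither does the regular part of (2). The irregular part of (2) lies entirely in {t ∈ N}. Hence (5) is the restriction of (2) to {t ∉ N}. ∎

The theorem assumes neither termination nor σ-finiteness. Since dis m is again a smooth program, it can be composed with other programs and disintegrated again.

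### 5.4 Accuracy and Cost

For generative models, the weights also yield a computable error bound. Suppose m is closed, uses no `factor`, returns almost surely, and has an observation with density Z. By the proof of Theorem 1, almost every forward run is regular. On such a run, let

  Γ(u) = 1/(ℓᵏ · |det ∂_I T(u)|),

where ℓ and I belong to the cell of u.

**Corollary 1.** *Under these assumptions, fix a rational C > 0. Run dis m on t and accept its result with probability min(1, weight/C). Put e(t) = Pr[Γ > C | t]. For almost every observation t:*

- *the trial can be made to terminate almost surely;*
- *it accepts with probability at least Z(t)·(1 − e(t))/C; and*
- *the law of an accepted result is within e(t) of the posterior in total variation.*

*Given a rational δ > 0, one can compute a C for which E[e(t)] < δ.*

*Proof.* Steps 1 and 2 end almost surely. Alongside step 3, try to verify that the closed box contains no solution. One of the two searches ends unless t lies in the image of the boundary of Q_I. That image is null, so Fubini's theorem gives termination.

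The point u′ lies in the same cell as u, so the weight is Γ(u′). The calculation of (5) holds with any measurable function of the path and draws in place of X. Thus the weighted law of u′ is Z(t) times the posterior on runs.

The accepted runs therefore have density (Z(t)/C)·min(1, C/Γ) with respect to the posterior. Multiplying by min(1, C/Γ) removes posterior mass at most e(t), which gives both bounds.

Finally, E[e(t)] = Pr[Γ > C]. The probability Pr[Γ < C] can be computed from below by enumerating runs, and it tends to 1 as C grows. A search finds a suitable C. ∎

To see the scale of Γ, suppose the closed ball of radius r about u lies in U, the second derivatives of T are bounded by L there, and ‖(∂_I T(u))⁻¹‖ ≤ L. On a cube of side ℓ ≤ r that contains u, the matrix ∂_I T changes by at most knLℓ in norm. So a certificate with this I exists once ℓ ≤ min(r, 1/(4knL²)). If the test returns this I no later than the first such level, then

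  Γ(u) ≤ (2L · max(1, 1/r, 4knL²))ᵏ.

For a fixed number of observed reals, this bound is polynomial in n, L, and 1/r.

## 6. A Computable Posterior That Defeats Samplers and Chains

We now drop smoothness. An observation is a stream of bits, and a real in (0, 1) is read through its binary expansion.

A *computable model* is a probability measure on pairs (t, x), with x in a finite set F, such that Pr[t begins with σ and the outcome is x] is computable from σ and x. By martingale convergence, its posterior is almost everywhere

  p_x(t) = lim_s Pr[x | the first s bits of t].  (6)

### 6.1 Samplers, Chains, and Guessers

All the machines below can read t and a stream of fair coins.

**Samplers** A *sampler* may halt with an outcome and a rational weight. Runs that do not halt have weight zero. Let κ_t(x) be the expectation of the weight times the indicator of outcome x. The sampler *targets* the posterior at t if its weight is integrable and κ_t is a nonzero multiple of (p_x(t))_{x∈F}. Weights may be negative unless we say otherwise.

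Computable real weights add no power. Such a weight is a computable sum Σ_{i≥1} d_i of rationals, each zero or of the same sign as the weight. We can return 2^i·d_i with probability 2^{−i}, which preserves the mean and the mean absolute value.

**Chains** A *chain* consists of three machines. At a given t, they implement a Markov kernel P on a standard Borel space whose states are named by streams, as reals are named by their approximations.

- The first machine produces a name of a random initial state.
- From any name of a state z, the second produces a name of a draw from P(z, ·).
- From any name of z, the third halts with a bit that is 1 with probability q(z), where q is measurable.

Each machine must work almost surely, and the state space may depend on t.

For F = {0, 1}, the chain *targets* the posterior at t if P has an invariant probability measure π with π(q) = p₁(t) and P is *irreducible*: from every state, every set of positive π-measure is reached with positive probability. We assume no rate of convergence, reversibility, or aperiodicity.

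**Guessers** A *guesser* prints rationals. Let a_s be the last one printed within s steps, or 0 if there is none. Then a_s is computable from the first s bits of t and of the coins. The guesser *reaches* a real number c if

  a_s → c and Σ_s |a_{s+1} − a_s| < ∞.

The sum is called its *variation*.

### 6.2 Samplers and Chains Have Finite Variation

**Lemma 3.** *For each sampler and outcome x, some guesser that uses no coins reaches p_x(t) at every t where the sampler targets the posterior.*

*Proof.* Sum the contributions to κ_t(x) from runs that halt within s steps. These partial sums converge, and their variation is at most the mean absolute weight. The same holds for the total over all outcomes, whose limit is nonzero. Print the quotient whenever it is defined. Its denominator is eventually bounded away from zero, so it too has finite variation. ∎

**Lemma 4.** *For each chain, some guesser reaches p₁(t) with positive probability at every t where the chain targets the posterior.*

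*Proof.* Let K = Σ_{n≥0} 2^{−n−1}·Pⁿ. For 0 ≤ λ < 1 and a state z, put

  M_z(λ) = (1 − λ) · Σ_{n≥0} λⁿ·(Kⁿq)(z).

The number (Pⁿq)(z) is the probability that an almost surely halting computation returns 1, so it is computable from t and a name of z. Hence so is M_z(λ), for rational λ.

The guesser uses its coins to draw an initial state and take one step of K, obtaining a name of a state z. For i = 1, 2, … it then prints M_z(1 − 2^{−i}) to within 2^{−i}. By irreducibility, z lies in any given set of full π-measure with positive probability. So it suffices to prove that, for π-almost every z, the function M_z has bounded variation on [0, 1) and tends to π(q).

An irreducible chain on a standard Borel space has a *small set* (Meyn and Tweedie 2009, Theorem 5.2.2). This is a set D with π(D) > 0 such that, for some j, all the measures Pʲ(z, ·) with z ∈ D dominate one nonzero measure. Therefore

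  K(z, ·) = R(z, ·) + b(z)·ν,

where R is a nonnegative kernel, ν is a probability measure, and b is a positive multiple of 1_D. These objects need not be computable.

Invariance gives π = πR + π(b)·ν. Iterating shows that π′ = π(b)·Σ_{n≥0} νRⁿ is at most π. The difference ρ = π − π′ satisfies ρ = ρR. Comparing total masses gives ρ(b) = 0, so ρ = ρK and ρ(Kb) = 0. But Kb > 0 everywhere by irreducibility. Thus ρ = 0, and

  π = π(b) · Σ_{n≥0} νRⁿ.  (7)

Write H_λ = Σ_{n≥0} λⁿRⁿ and τ = H₁1. By (7), ν(τ) is finite. Since Rⁿτ ≤ τ, each νRⁿ also gives τ a finite integral. By (7) again, τ is finite π-almost everywhere.

Let S = Σ_{n≥0} λⁿKⁿq. From S = q + λRS + λ·b·ν(S) we get

  S = H_λq + λ·(H_λb)·ν(S).

Since b = 1 − R1, we also have λ·H_λb = 1 − (1 − λ)·H_λ1. Applying ν to the equation for S now gives (1 − λ)·ν(S) = ν(H_λq)/ν(H_λ1). Therefore

  M_z(λ) = (1 − λ)·H_λq(z) + (1 − (1 − λ)·H_λ1(z)) · ν(H_λq)/ν(H_λ1).

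If τ(z) is finite, the four functions H_λq(z), H_λ1(z), ν(H_λq), and ν(H_λ1) are bounded and nondecreasing in λ, and the last is at least 1. So M_z has bounded variation. Its limit is ν(H₁q)/ν(H₁1), which equals π(q) by (7). ∎

### 6.3 Outrunning Every Guesser

**Lemma 5.** *There is a continuous p: [0, 1] → [1/4, 3/4] such that ∫₀¹ p = 1/2, the function t ↦ ∫₀ᵗ p is computable, and every guesser reaches p(t) with probability zero when t is uniform.*

*Proof.* We need independent random variables that are continuous in t. Let (φ, ψ): [0, 1] → [0, 1]² be Hilbert's space-filling curve, which is computable and carries length to area. For N ≥ 0, put h_N = 2·φ∘ψ^N − 1, where ψ^N is the Nth iterate. Because φ(t) and ψ(t) are independent and uniform, induction shows that the h_N are independent and uniform on [−1, 1].

*Opponents.* Enumerate all pairs of a guesser a and an integer L ≥ 2, with index e = 1, 2, …. Let ā follow a until the first step that would take its variation above L, and stay constant from then on. So ā always converges and has variation at most L. We will ensure that

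  Pr[lim ā_s = p(t)] ≤ 4/L.  (8)

This suffices, because a guesser that reaches p(t) with positive probability violates (8) for large L.

Assign opponent e the parameters

  ε = 2^{−e−2},  η = ε/(128·L⁹),  δ = εη/(8·L³),  J = 2·L³/δ.

Then J is an integer multiple of L, and

  4δ/(εη) = 4Jη² = 1/(2·L³).  (9)

*Construction.* Each opponent owns a continuous function g_e, initially zero. At the start of stage s, let p_s = 1/2 + Σ_e ε_e·g_e.

For each e ≤ s that has acted fewer than J times, compute a rational within 1/L of

  E[max(0, 1 − |ā_s − p_s|/δ)].  (10)

Call e *ready* if that rational exceeds 3/L. The least ready opponent, if there is one, *acts*. It finds an index N, not yet used by any opponent, such that

  sup_t |∫₀ᵗ (1 − g_e²)·h_N| < 2^{−s},  (11)

and it replaces g_e by g_e + η·(1 − g_e²)·h_N.

The search for N succeeds. The h_N are bounded and orthogonal, so the integrals in (11) tend to zero for each t. They are 1-Lipschitz in t, so they tend to zero uniformly, and their suprema are computable. The construction makes no random choices: which opponent acts at each stage, and with which N, does not depend on t.

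*The limit.* Since η ≤ 1/2, each action preserves |g_e| ≤ 1. Each opponent acts finitely often, and Σ_e ε_e = 1/4. So p_s converges uniformly to a continuous function p with values in [1/4, 3/4].

Each increment has mean zero by independence, so ∫₀¹ p = 1/2. By (11), ∫₀ᵗ p_s is within 2^{1−s} of ∫₀ᵗ p, which is therefore computable.

*Verification.* Suppose opponent e violates (8). By bounded convergence, (10) exceeds 4/L at all large stages. Earlier opponents eventually stop acting, so e acts all J times, at stages s₁ < ⋯ < s_J. At each of these stages (10) exceeds 2/L. So each event

  E_j = { |ā_{s_j} − p_{s_j}| < δ }

has probability greater than 2/L.

Take i < j. Let h be the function h_N used at stage s_{j−1}, and let g be the value of g_e just before that stage. Neither p_{s_i} nor g involves h. No other opponent uses h, and e does not act again before stage s_j. So p_{s_j} involves h only through the term εη·(1 − g²)·h.

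Condition on all the other h_N. If |g| ≤ 1/2, then p_{s_j} − p_{s_i} is uniform on an interval of length at least 3εη/2. Also, the increments of g are orthogonal, so E[g²] ≤ Jη² and Pr[|g| > 1/2] ≤ 4Jη². By (9),

  Pr[ |p_{s_j} − p_{s_i}| < 3δ ] ≤ 4δ/(εη) + 4Jη² = 1/L³.  (12)

Divide the J actions into J/L blocks of L consecutive actions. In one block, the number of events E_j that occur has mean greater than 2 and is at most L. So at least two occur with probability greater than 1/L. By (12), the probability that some two of the block's values p_{s_j} differ by less than 3δ is below 1/(2L).

Hence, with probability greater than 1/(2L), the guesser ā comes within δ of two values that are at least 3δ apart. In that case it travels more than δ during the block. The blocks occupy disjoint stretches of time, so the expected variation of ā exceeds

  (J/L) · δ/(2L) = L.

But its variation is never more than L. This contradiction proves (8). ∎

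**Theorem 2 (Impossibility).** *There are computable increasing C¹ diffeomorphisms f₀ and f₁ of [0, 1], with derivatives between 2/3 and 2, such that*

    do {x ← bernoulli 1/2;
        u ← uniform 0 1;
        return (f_x(u), x)}

*is a computable model with the following properties. Its observation t is uniform, and its posterior probability p₁(t) is continuous with values in [1/4, 3/4]. For almost every t, no sampler and no chain targets the posterior at t.*

*Proof.* Take p from Lemma 5, and put p₁ = p and p₀ = 1 − p. Let f_x be the inverse of t ↦ 2·∫₀ᵗ p_x. That map is a computable increasing bijection of [0, 1] with continuous derivative in [1/2, 3/2], so f_x has the stated properties. The joint density of (t, x) is p_x(t). Hence the model is computable, t is uniform, and p_x is the posterior.

There are countably many guessers. By Lemma 5 and Fubini's theorem, for almost every t, each of them reaches p(t) with probability zero over its coins. At such a t, Lemmas 3 and 4 rule out every sampler and every chain. ∎

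The null set is chosen before the algorithm, so even an algorithm written for one particular observation fails. The regularity is also nearly the best possible for this model. If the derivatives of f₀ and f₁ were Hölder continuous, difference quotients would compute them, and an ordinary change of variables would give a sampler.

## 7. The Expressible Posteriors

We now characterize what weights can express, and what is gained by allowing inference inside a model.

A *nested sampler* of depth 0 is a sampler with nonnegative weights, an integer argument, and integer outcomes. One of depth d + 1 may also call a nested sampler of depth at most d, on the same t, and receive a draw from its normalized output. It is *proper* at t if every call made with positive probability is to a proper sampler of finite, nonzero mass.

**Theorem 3 (Expressibility).** *For a computable model with finitely many outcomes, consider two conditions.*

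- **(S)** *Some machine that uses no coins halts on (t, x) exactly when p_x(t) > 0, for all x and almost every t.*
- **(V)** *For each x, some guesser that uses no coins reaches p_x(t) for almost every t.*

*(a) A sampler with nonnegative weights targets the posterior almost everywhere if and only if (S) and (V) hold.*

*(b) A nested sampler is proper and targets the posterior almost everywhere if and only if (S) holds. Depth 1 suffices.*

*Proof of (a).* Given such a sampler, p_x(t) > 0 exactly when some finite run returns x with positive weight. This gives (S), and Lemma 3 gives (V).

Conversely, let a_s(x) be the guesses for p_x(t). Let F_s be the set of outcomes on which the machine of (S) halts within s steps, with F₀ empty. Put r_s(x) = max(a_s(x), 2^{−s}) for x ∈ F_s, and r_s(x) = 0 otherwise. Define c₀ = 1 and

  c_{s+1} = c_s · max({1} ∪ { r_s(x)/r_{s+1}(x) : x ∈ F_s }).

For each x, the sequence c_s·r_s(x) starts at zero and never decreases. The sampler chooses x uniformly, chooses s ≥ 0 with probability 2^{−s−1}, and returns x with weight

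  |F| · 2^{s+1} · (c_{s+1}·r_{s+1}(x) − c_s·r_s(x)).

Thus κ_t(x) = lim c_s·r_s(x).

For almost every t and all large s, the set F_s is the support of the posterior, and on it r_s(x) = a_s(x) ≥ p_x(t)/2. From then on,

  c_{s+1}/c_s ≤ 1 + Σ_{x∈F_s} 2·|a_{s+1}(x) − a_s(x)|/p_x(t).

By (V), c_s has a finite limit c ≥ 1, and κ_t(x) = c·p_x(t).

*Proof of (b).* Normalization does not change which outcomes have positive mass. So a proper nested sampler gives positive mass to x exactly when some finite run returns x with positive weight and has every call answered by an outcome of positive mass. By induction on depth this is semidecidable, which gives (S).

Conversely, assume (S), and fix an x with p = p_x(t) > 0. By (6), for almost every such t we can compute rationals β_s that tend to p. For j ≥ 0, let n_j be the least n such that

  β_n > 0 and |β_s − β_n| ≤ 2^{−j−3}·β_n for all s ≥ n.

Each smaller n is eventually refuted. So guessing the least unrefuted n gives a computable sequence that is eventually equal to n_j.

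Put l_j = (1 − 2^{−j})·β_{n_j}. Writing α = 2^{−j}, we have

  l_j ≤ p·(1 − α)/(1 − α/8) < p·(1 − α/2)/(1 + α/16) ≤ l_{j+1}.

Also l₀ = 0 and l_j → p. So the numbers d_j = l_{j+1} − l_j lie in (0, 1) and sum to p.

Each d_j has an eventually constant sequence of guesses, uniformly in x and j. The construction in (a) therefore gives a depth-0 sampler coin(x, j) whose normalization returns 1 with probability d_j.

The outer sampler chooses x uniformly and waits for the machine of (S) to halt. It then chooses j with probability 2^{−j−1} and calls coin(x, j). If the answer is 1, it returns x with weight |F|·2^{j+1}, and otherwise it fails. It is proper, and it gives x the mass Σ_j d_j = p_x(t). ∎

The model of Theorem 2 satisfies (S) but not (V). So nested normalization cannot in general be compiled into weights, even signed ones.

Condition (S) can fail too. Let t be the all-zero stream when a fair bit x is 1, and uniform otherwise. A machine that halts on the all-zero stream with x = 1 also halts on a whole neighborhood of that stream, where p₁ vanishes at almost every other point.

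Finally, with finitely many outcomes, the smooth language already contains every model that a computable Lebesgue disintegrator could handle.

**Corollary 2.** *Let ξ be a measure on (0, 1) × F, with F finite. Then ξ = Λ ⊗ κ for the kernel κ of a sampler with nonnegative weights if and only if ξ is denoted by a closed smooth program and its observation is absolutely continuous.*

*Proof.* Given such a program m, apply Theorem 1 and execute dis m in exact real arithmetic. Conversely, given the sampler, a smooth program can draw t, extract its bits by comparisons, simulate the sampler, and apply `factor` to the resulting weight. ∎

## 8. Related Work

The problem and the use of unnormalized programs as answers come from Shan and Ramsey (2017). Narayanan and Shan (2017, 2020) extend their disintegrator to arrays and to more base measures, without making it complete. Stein and Staton (2021) give a compositional account of exact conditioning for linear Gaussian programs. Jacobs (2021) treats continuous observations with infinitesimals, and Saad (2026) develops a Bayes rule for programs based on disintegration. We know of no earlier disintegrator that is complete for a Turing-complete language with nonlinear continuous observations and returns programs of that language.

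Theorem 1 builds on known ideas. Mak et al. (2021) decompose programs into differentiable paths, and Huot et al. (2023) relate program measures to Hausdorff measures on manifolds. Sherman, Michel, and Carbin (2021) give computable semantics to derivatives and root finding. Our certificates are a form of Krawczyk's test (1969). Solving for some draws and weighting by a Jacobian is conditional Monte Carlo (Trotter and Tukey 1956; Lindqvist and Taraldsen 2005). Meeds and Welling (2015) and Graham and Storkey (2017) exploit derivatives of simulators under regularity assumptions. What we add is the self-locating cell, which gives correct weights with no global knowledge of paths, solutions, or ranks.

The closest predecessor of Theorem 2 is the work of Ackerman, Freer, and Roy (2011, 2017), who also hide information at fine scales of the observation. Hoyrup, Rojas, and Weihrauch (2012) measure the noncomputability of Radon–Nikodym derivatives, and Myhill (1971) constructs a computable C¹ function with a noncomputable derivative. Those results concern computation to a prescribed accuracy, which samplers and chains do not promise. Jacob and Thiery (2015) rule out general procedures for making unbiased estimators nonnegative. Theorem 2 concerns one fixed model and allows both signs and arbitrary scaling.

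Reals with computable approximations of finite variation are the *weakly computable* reals of Ambos-Spies, Weihrauch, and Zheng (2000). Lemma 4 uses Nummelin's splitting (1984) and is related to the debiasing of Markov chains by Glynn and Rhee (2014). The guessing in Theorem 3(b) is the idea of Shoenfield's limit lemma. Rainforth (2018) studies the statistical difficulties of nested inference.

## 9. Discussion

Recursion, branching, and repeated variables do not obstruct exact disintegration. What matters is how much a language knows about its real-valued operations. Computable smoothness suffices, while computable values do not, even for invertible C¹ functions.

**Limitations** Theorem 1 requires absolute continuity with respect to Λ. A clamped observation must therefore carry a tag that says whether it was clamped. The example after Theorem 3 shows why a Turing machine needs such help.

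The disintegrator is fast, but its output need not be. The bound in Section 5.4 is exponential in the number of observed reals and depends on the quality of the box test. We have not implemented the method.

Theorem 2 concerns algorithms whose target is exactly the posterior and whose constants are computable. It does not exclude approximation. Nor does it exclude methods that keep changing their target, such as conditioning on ever smaller neighborhoods, which converges by (6).

Theorem 3 covers finitely many outcomes. We leave open a comparable characterization for continuous latent variables.

## References

Ackerman, N., C. Freer, and D. Roy. 2011. Noncomputable conditional distributions. *LICS*.

Ackerman, N., C. Freer, and D. Roy. 2017. On computability and disintegration. *Math. Structures Comput. Sci.* 27.

Ambos-Spies, K., K. Weihrauch, and X. Zheng. 2000. Weakly computable real numbers. *J. Complexity* 16.

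Glynn, P., and C.-H. Rhee. 2014. Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* 51A.

Graham, M., and A. Storkey. 2017. Asymptotically exact inference in differentiable generative models. *Electron. J. Statist.* 11.

Hoyrup, M., C. Rojas, and K. Weihrauch. 2012. Computability of the Radon–Nikodym derivative. *Computability* 1.

Huot, M., A. Lew, V. Mansinghka, and S. Staton. 2023. ωPAP spaces: Reasoning denotationally about higher-order, recursive probabilistic and differentiable programs. *LICS*.

Jacob, P., and A. Thiery. 2015. On nonnegative unbiased estimators. *Ann. Statist.* 43.

Jacobs, J. 2021. Paradoxes of probabilistic programming. *POPL*.

Krawczyk, R. 1969. Newton-Algorithmen zur Bestimmung von Nullstellen mit Fehlerschranken. *Computing* 4.

Lindqvist, B., and G. Taraldsen. 2005. Monte Carlo conditioning on a sufficient statistic. *Biometrika* 92.

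Mak, C., C.-H. L. Ong, H. Paquet, and D. Wagner. 2021. Densities of almost surely terminating probabilistic programs are differentiable almost everywhere. *ESOP*.

Meeds, E., and M. Welling. 2015. Optimization Monte Carlo. *NIPS*.

Meyn, S., and R. Tweedie. 2009. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Myhill, J. 1971. A recursive function, defined on a compact interval and having a continuous derivative that is not recursive. *Michigan Math. J.* 18.

Narayanan, P., and C.-c. Shan. 2017. Symbolic conditioning of arrays in probabilistic programs. *ICFP*.

Narayanan, P., and C.-c. Shan. 2020. Symbolic disintegration with a variety of base measures. *ACM TOPLAS* 42.

Nummelin, E. 1984. *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press.

Rainforth, T. 2018. Nesting probabilistic programs. *UAI*.

Saad, F. 2026. Bayes rule for conditioning probabilistic programs. arXiv:2610.10792.

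Sard, A. 1942. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* 48.

Shan, C.-c., and N. Ramsey. 2017. Exact Bayesian inference by symbolic disintegration. *POPL*.

Sherman, B., J. Michel, and M. Carbin. 2021. λ_S: Computable semantics for differentiable programming with higher-order functions and datatypes. *POPL*.

Stein, D., and S. Staton. 2021. Compositional semantics for probabilistic programs with exact conditioning. *LICS*.

Trotter, H., and J. Tukey. 1956. Conditional Monte Carlo for normal samples. *Symposium on Monte Carlo Methods*.

Weihrauch, K. 2000. *Computable Analysis*. Springer.
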